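# A Short Analysis of Lanczos Push for Resistance Distance Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lanczos Push, due to Yang, Lin, Li, Liao and Wang, estimates the resistance distance between two nodes by running the Lanczos recurrence and discarding small updates. Their main theorem states that, under a spectral assumption, it reaches absolute error $\epsilon'$ in $\tilde O(\kappa^{2.75}C_1C_2/(\epsilon'\sqrt d))$ time. Here $\kappa$ is the condition number, $d$ is the smaller degree of the two nodes, and $C_1,C_2$ are certain $\ell_1$ norms. The existing proof tracks the propagation of the discarded updates through a perturbed Chebyshev recurrence. We prove the same theorem, for the same algorithm and under the same assumption, from one residual identity and one elementary lemma on polynomials. The proof gives an explicit bound for every pruning threshold. At threshold zero, it also gives the guarantee for the global Lanczos Iteration.

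## 1 Introduction

The resistance distance (RD) between nodes $s$ and $t$ is the voltage needed to drive a unit current between them when every edge is a unit resistor. It is a standard measure of node proximity and a basic tool in graph sparsification [12]. On a large graph, one would like to estimate it while reading only a small part of the input [9].

Yang et al. [14] proposed two algorithms for this task. Lanczos Iteration uses $\tilde O(\sqrt\kappa)$ matrix-vector products. Lanczos Push, their main contribution, uses the same number of iterations but prunes each one to keep the vectors sparse. Pruning destroys the orthogonality on which the textbook analysis rests. Their proof therefore adapts a stability analysis designed for arbitrary matrix functions [8].

However, RD is defined by a linear system, and an approximate solution of a linear system can be tested by substitution. This raises a question: is such a test enough to prove the full guarantee? We show that it is. Substituting the computed solution gives a residual that is a weighted sum of the pruning errors, plus one boundary term. We pair this residual with a single test vector and bound the terms directly.

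The residual identity is classical [6, 11, 13]. Our contribution is to combine it with a test vector whose degree-weighted $\ell_1$ norm is controlled by $C_1$. The usual conjugate gradient polynomial supplies such a vector, because its Chebyshev coefficients are nonnegative.

Sections 3 and 4 state the results, and Appendices A.1–A.3 contain the complete proof. Section 5 resolves an ambiguity in the definition of $C_1$ in [14] and is not used in that proof.

## 2 Preliminaries

### 2.1 Notations and Concepts

Let $\mathcal G$ be a connected simple graph with $n$ nodes, $m$ edges, adjacency matrix $A$ and degree matrix $D=\operatorname{diag}(d_u)$. Write
$$
\mathcal A=D^{-1/2}AD^{-1/2},\qquad \mathcal L=I-\mathcal A,\qquad P=AD^{-1}=D^{1/2}\mathcal AD^{-1/2}.
$$
The eigenvalues of $\mathcal A$ are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge-1$, and its top eigenvector is $D^{1/2}\mathbf 1$. The condition number is $\kappa=2/(1-\lambda_2)\ge1$. Thus $\lambda_2,\dots,\lambda_n$ lie in
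$$
J=[-1,\,1-2/\kappa].
$$
The Chebyshev polynomials are given by $T_l(\cos\theta)=\cos l\theta$. The notation $\tilde O$ hides logarithmic factors.

**Definition 2.1.** The RD of distinct nodes $s,t$ is $r=(e_s-e_t)^T(D-A)^\dagger(e_s-e_t)$.

Fix $s,t$ and put
$$
d=\min\{d_s,d_t\},\qquad \sigma=\sqrt{1/d_s+1/d_t}\le\sqrt{2/d},\qquad v_1=\sigma^{-1}D^{-1/2}(e_s-e_t).
$$
The unit vector $v_1$ is orthogonal to $D^{1/2}\mathbf 1$, so it is a combination of eigenvectors with eigenvalues in $J$. Hence $z=\mathcal L^\dagger v_1$ satisfies $\mathcal Lz=v_1$. The vector $\phi=\sigma D^{-1/2}z$ then solves $(D-A)\phi=e_s-e_t$, which gives
$$
r=\sigma^2v_1^Tz. \tag{1}
$$

### 2.2 The Existing Analysis and Its Difficulties

The only earlier proof of the theorem that we know is in the appendix of [14]. It has two parts.

**Polynomial approximation.** A series for $1/(1-x)$ is truncated. Its terms are expanded in Chebyshev polynomials by means of a random walk on $\mathbb Z$. These expansions are truncated again using the Azuma–Hoeffding inequality.

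**Error propagation.** For each $l$, the vector $T_l(\mathcal A)v_1$ is compared with its computed counterpart. The differences satisfy an inhomogeneous three-term recurrence, which is solved by induction using the second-kind Chebyshev polynomials $U_l$. Four further lemmas bound the pruning errors, the forcing terms, the vectors $U_l(P)e_u$, and the differences themselves.

**Table 1: Ingredients of the two proofs.**

| Task | Proof in [14] | This paper |
|---|---|---|
| Approximate $1/(1-x)$ | Two truncations, a random walk and a tail bound | One explicit polynomial |
| Relate pruning to the output | A perturbed recurrence, solved by induction | Substitution into $\mathcal Lz=v_1$ |
| Bound the accumulated error | Three successive lemmas, using $U_l$ | Hölder's inequality |

We keep two short arguments from [14] and reprove them: the bound on a single pruning error, and the operation count.

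## 3 A Positive Polynomial Approximation

The following lemma is the only approximation result we need. For $k\ge2$, let
$$
\eta=2e^{-2(k-1)/\sqrt\kappa}.
$$

**Lemma 3.1.** *There are polynomials $R$ and $p=\sum_{l=0}^{k-2}c_lT_l$ satisfying*
$$
(1-x)p(x)+R(x)=1 \tag{2}
$$
*such that (i) $|R|\le\eta$ and $|p|\le\kappa$ on $J$; and (ii) $c_l\ge0$ and $\sum_l c_l\le k^2$.*

Part (i) is the standard estimate behind the convergence of conjugate gradients [10]. Part (ii) lets us bound the test vector $p(\mathcal A)v_1$ in a weighted $\ell_1$ norm.

## 4 A Residual Analysis of Lanczos Push

### 4.1 The Lanczos Push Algorithm

We recall the algorithm of [14], omitting its hats and writing $H$ for its tridiagonal matrix.

**Definition 4.1.** For a threshold $\epsilon\ge0$ and a vector $x$, the pruned product $\operatorname{AMV}(x)$ and the pruned vector $[x]$ are
$$
\operatorname{AMV}(x)(u)=\sum_{u'\sim u}\frac{x(u')}{\sqrt{d_ud_{u'}}}\;\mathbb I\!\left\{\frac{|x(u')|}{\sqrt{d_ud_{u'}}}>\epsilon\right\},
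\qquad
[x](u)=x(u)\,\mathbb I\{|x(u)|>\epsilon d_u\}.
$$
Each retained summand of $\operatorname{AMV}(x)$ is called a *push*.

> **Algorithm 1: Lanczos Push [14].** Input: $\mathcal G,s,t,k,\epsilon$.
>
> 1. Start from $v_0=0$, $\beta_1=0$ and the vector $v_1$ above.
> 2. For $i=1,\dots,k$, set $\alpha_i=\langle\operatorname{AMV}(v_i)-\beta_i[v_{i-1}],\,v_i\rangle$. Define $\beta_{i+1}\ge0$ and the unit vector $v_{i+1}$ by
> $$\beta_{i+1}v_{i+1}=\operatorname{AMV}(v_i)-\alpha_i[v_i]-\beta_i[v_{i-1}]. \tag{3}$$
> If the right side is zero, set $\beta_{i+1}=0$ and $v_{i+1}=0$, and leave the loop.
> 3. Let $j\le k$ be the number of iterations performed, and let $V$ have columns $v_1,\dots,v_j$. Let $H$ be symmetric tridiagonal, with diagonal $\alpha_1,\dots,\alpha_j$ and off-diagonal $\beta_2,\dots,\beta_j$.
> 4. Solve $(I-H)y=e_1$ and output $\hat r=\sigma^2v_1^TVy$.

The early exit is the usual convention for avoiding division by zero. As in [14], a pruned product is charged only for its nonzero input entries and the pushes it makes. Adjacency lists sorted by neighbor degree realize this cost, since the pushes from a node then form a prefix of its list.

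### 4.2 Analysis of the Lanczos Push Algorithm

We use the assumption of [14] and the parameters used in its appendix.

**Assumption 1.** The eigenvalues of $H$ lie in $[\lambda_n,\lambda_2]$.

Our proof needs only that they lie in $J$. With $v_i^\pm$ denoting positive and negative parts, set
$$
C_1=\max_{u\in\{s,t\},\ 0\le l\le k}\|D^{1/2}T_l(P)e_u\|_1,
$$
$$
N_i=\|v_i\|_1+\|\mathcal Av_i^+\|_1+\|\mathcal Av_i^-\|_1,\qquad C_2=\max_{i\le j}N_i.
$$
The next two theorems together form the main result of [14].

**Theorem 4.2 (Error guarantee).** *Under Assumption 1, for any $k\ge2$ and $\epsilon\ge0$,*
$$
|r-\hat r|\le3\sigma\epsilon\,C_1\kappa k^{5/2}+\eta\,\bigl(3\kappa^2+2\kappa\sqrt k\bigr). \tag{4}
$$
*In particular, given $\epsilon'\in(0,1)$, we have $|r-\hat r|\le\epsilon'$ when*
$$
k=1+\Bigl\lceil\sqrt\kappa\,\ln\frac{6\kappa}{\epsilon'}\Bigr\rceil,
\qquad
\epsilon\le\epsilon_0:=\frac{\epsilon'\sqrt d}{9C_1\kappa k^{5/2}}=\tilde\Theta\!\left(\frac{\epsilon'\sqrt d}{\kappa^{2.25}C_1}\right). \tag{5}
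$$

**Theorem 4.3 (Runtime).** *Under Assumption 1 and for $\epsilon>0$, Algorithm 1 performs $O(k+\epsilon^{-1}\sum_{i\le j}N_i)$ operations. With $k$ as in (5) and $\epsilon=\epsilon_0$, this is*
$$
O\!\left(\frac{\kappa^{2.75}C_1C_2}{\epsilon'\sqrt d}\,\log^{3.5}\frac{6\kappa}{\epsilon'}\right).
$$

The global algorithm needs no separate error analysis.

**Corollary 4.4 (Lanczos Iteration).** *With $\epsilon=0$ and $k$ as in (5), Assumption 1 holds automatically. Algorithm 1 then achieves error at most $\epsilon'$ in $O(\sqrt\kappa\,m\log(6\kappa/\epsilon'))$ time.*

**Understanding the bound.** The first term of (4) is the cost of pruning, and the second is the cost of stopping after $k$ steps. The pruning error of step $i$ enters the residual with weight $y_i$, and $\|y\|_1\le\kappa\sqrt k/2$. The test vector contributes a factor $k^2C_1$. Since $k=\tilde O(\sqrt\kappa)$, their product explains the exponent $2.25$. Running $k$ iterations raises it to $2.75$.

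## 5 The Degree Weight in $C_1$ Is Necessary

Table 1 and the proofs of [14] define $C_1$ with the factor $D^{1/2}$, as we do. Sections 4 and 6 of that paper print it without this factor:
$$
C_1^\circ=\max_{u\in\{s,t\},\ 0\le l\le k}\|T_l(P)e_u\|_1.
$$
On regular graphs $C_1/\sqrt d=C_1^\circ$, so the two versions of the theorem agree. On general graphs, only the weighted version holds.

**Proposition 5.1.** *For each integer $\Delta\ge4$, there is an instance with $m=O(\Delta^3)$, $\kappa=O(1)$ and $C_1^\circ=O(k^{14})$ that has the following property. For all $k\ge2$ and $\Delta^{-3/2}\le\epsilon\le1/(2\Delta)$, Assumption 1 holds and $r-\hat r=2/\Delta$.*

Take $\epsilon'=1/\Delta$ and $k=O(\log\Delta)$. For large $\Delta$, any threshold $\epsilon'/(\kappa^{2.25}C_1^\circ\operatorname{polylog}\Delta)$ lies in the stated range, and the error is $2\epsilon'$.

## 6 Related Work

**RD estimation.** Peng et al. [9] gave local algorithms based on random walks. Cui, Wei and Yang [4] recently obtained expected time $\tilde O(\kappa^{4/3}/\epsilon'^{\,2/3})$ and nearly optimal query complexity. Their algorithm is a different, randomized one, and its guarantee does not bound the error of Lanczos Push. A pruned Chebyshev recurrence for graph propagation appears in [15].

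**Inexact Lanczos iteration.** The propagation argument in [14] follows Musco, Musco and Sidford [8], who build on work of Druskin and Knizhnerman. Our argument is closest to that of Druskin, Greenbaum and Knizhnerman [6], who study nonorthogonal Lanczos vectors through the residual of a linear system. The same identity underlies the theory of inexact Krylov methods [11, 13] and the finite precision bounds of [3]. Our estimate of the last coordinate of $y$ is the decay argument of Demko, Moss and Smith [5].

Chen [2] recently simplified the stability theory of Paige and Greenbaum. That analysis assumes errors that are small in Euclidean norm and suppresses powers of $k$. Here the errors are controlled entrywise, and the powers of $k$ determine the running time.

## 7 Conclusion

We have derived the error guarantee of Lanczos Push from a residual identity and one polynomial with nonnegative Chebyshev coefficients. The same inequality covers Lanczos Iteration. As in [14], the result for a positive threshold is conditional on Assumption 1. It would be useful to know for which graphs and thresholds that assumption is guaranteed.

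## A Omitted Proofs

### A.1 Proof of Lemma 3.1

If $\kappa=1$, then $J=\{-1\}$, and we take $R=(1+x)/2$ and $p=1/2$. Otherwise, put
$$
h(x)=\frac{1+x}{\kappa-1},\qquad R(x)=\frac{T_{k-1}(x+h(x))}{T_{k-1}(1+h(1))},\qquad p(x)=\frac{1-R(x)}{1-x}.
$$
Since $R(1)=1$, the function $p$ is a polynomial of degree $k-2$, and (2) holds.

**(i)** The map $x\mapsto x+h(x)$ sends $J$ onto $[-1,1]$, where $|T_{k-1}|\le1$. It sends $1$ to $\cosh\tau$, where
$$
\tau=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge\frac2{\sqrt\kappa}.
$$
On $J$ we therefore have $|R|\le1/\cosh((k-1)\tau)\le\min\{1,\eta\}$, and so $|p|\le2/(1-x)\le\kappa$.

**(ii)** We use three standard identities, each of which follows by setting $x=\cos\theta$. The third is Fejér's.
$$
2T_aT_b=T_{a+b}+T_{|a-b|},\qquad T_l'=l\sum_{a=0}^{l-1}T_{|l-1-2a|},\qquad \frac{1-T_l}{1-x}=\sum_{a,b=1}^{l}T_{|a-b|}. \tag{6}
$$
By the first two, polynomials with nonnegative Chebyshev coefficients are closed under products and derivatives. They include $h$, so by Taylor's formula they include
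$$
T_{k-1}(x+h(x))=\sum_{a=0}^{k-1}\frac{T_{k-1}^{(a)}(x)\,h(x)^a}{a!}.
$$
As $R(1)=1=T_l(1)$, the polynomial $R$ is a convex combination of $T_0,\dots,T_{k-1}$. Hence $p$ is a convex combination of the polynomials $(1-T_l)/(1-x)$ with $l<k$. By the third identity, each of these is a sum of $l^2\le k^2$ Chebyshev polynomials. ∎

### A.2 Proof of Theorem 4.2

**Step 1: the residual identity.** Let $w=z-Vy$ be the error in the computed solution, and let $F=\mathcal AV-VH$ have columns $f_i$. Then
$$
\mathcal Lw=v_1-V(I-H)y+Fy=Fy.
$$
Take the test vector $g=p(\mathcal A)v_1$. By (2), $v_1=\mathcal Lg+R(\mathcal A)v_1$. Together with (1), this gives
$$
\frac{r-\hat r}{\sigma^2}=v_1^Tw=\sum_{i\le j}y_i\,g^Tf_i+w^TR(\mathcal A)v_1. \tag{7}
$$
The eigenvalues of $H$ lie in $J$, as do the eigenvalues of $\mathcal A$ that occur in $v_1$. Therefore
$$
|\alpha_i|,\beta_i\le1\ \ (i\le j),\qquad \|y\|_2,\|z\|_2\le\kappa/2,\qquad \|g\|_2\le\kappa,\qquad \|R(\mathcal A)v_1\|_2\le\eta.
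$$
It follows that $\|y\|_1\le\kappa\sqrt k/2$. The columns of $V$ are unit vectors, so $\|w\|_2\le\|z\|_2+\|y\|_1\le\kappa\sqrt k$. Thus the last term of (7) has absolute value at most $\eta\kappa\sqrt k$.

**Step 2: the columns $i<k$.** Here $f_i=\mathcal Av_i-\alpha_iv_i-\beta_iv_{i-1}-\beta_{i+1}v_{i+1}$. This also holds at an early exit, where $\beta_{i+1}=0$. By (3),
$$
f_i=\bigl(\mathcal Av_i-\operatorname{AMV}(v_i)\bigr)-\alpha_i\bigl(v_i-[v_i]\bigr)-\beta_i\bigl(v_{i-1}-[v_{i-1}]\bigr).
$$
By Definition 4.1, each of the three differences has absolute value at most $\epsilon d_u$ at node $u$. Hence $|g^Tf_i|\le3\epsilon\|Dg\|_1$. Since $P=D^{1/2}\mathcal AD^{-1/2}$, Lemma 3.1(ii) gives
$$
\|Dg\|_1=\frac1\sigma\Bigl\|\sum_lc_l\,D^{1/2}T_l(P)(e_s-e_t)\Bigr\|_1\le\frac{2k^2C_1}{\sigma}.
$$
Multiplying by $\|y\|_1$, these columns contribute at most $3\epsilon C_1\kappa k^{5/2}/\sigma$ to (7).

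**Step 3: the column $i=k$.** This column is present only if $j=k$. It equals $\mathcal Av_k-\alpha_kv_k-\beta_kv_{k-1}$, so $|g^Tf_k|\le3\kappa$. By (2),
$$
y=p(H)e_1+R(H)y.
$$
Since $H$ is tridiagonal and $\deg p\le k-2$, the $k$-th coordinate of $p(H)e_1$ is zero. Thus $|y_k|\le\|R(H)y\|_2\le\eta\kappa/2$, and this column contributes at most $3\eta\kappa^2/2$.

Adding the three contributions, multiplying by $\sigma^2$, and using $\sigma^2\le2$ proves (4).

**Choice of parameters.** Assume (5), and write $q=\kappa/\epsilon'\ge\kappa$. The first term of (4) is at most $\sqrt2\,\epsilon'/3<\epsilon'/2$. Also $\eta\le1/(18q^2)$ and $k\le\sqrt\kappa\,(2+\ln 6q)\le4q^2$. The second term is therefore at most $7\kappa q/(18q^2)=7\epsilon'/18<\epsilon'/2$. ∎

### A.3 Proof of Theorem 4.3

The absolute values of all summands $v_i(u')/\sqrt{d_ud_{u'}}$ of $\mathcal Av_i$ add up to $\|\mathcal Av_i^+\|_1+\|\mathcal Av_i^-\|_1$. Each push exceeds $\epsilon$ in absolute value, as does each nonzero entry of $[v_i]$. So the pushes of step $i$ and the nonzero entries of $[v_i]$ together number at most $N_i/\epsilon$.

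By (3), $v_{i+1}$ has at most $(N_i+N_{i-1})/\epsilon$ nonzero entries, where $N_0=0$. All other work in the loop is linear in these support sizes. The positive definite tridiagonal system for $y$ is solved in $O(k)$ operations. The output takes $O(k)$ more, because $v_1$ has two nonzero entries.

The total is $O(k+\epsilon^{-1}\sum_iN_i)=O(k+kC_2/\epsilon)$. Since $C_1\ge\sqrt d$, we have $\epsilon_0\le1\le C_2$. Substituting (5) gives the stated bound. ∎

### A.4 Proof of Corollary 4.4

At $\epsilon=0$, (3) is the ordinary Lanczos recurrence, for which $V^TV=I$ and $H=V^T\mathcal AV$ [7]. Each $v_i$ is a polynomial in $\mathcal A$ applied to $v_1$, so it is orthogonal to $D^{1/2}\mathbf 1$. All Rayleigh quotients of $H$ therefore lie in $[\lambda_n,\lambda_2]$. Theorem 4.2 applies, and each iteration costs $O(m)$. ∎

### A.5 Proof of Proposition 5.1

**The graph.** Start with nodes $s,o,b,t$ and add internally disjoint paths of length two:

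- one from $s$ to $o$, with midpoint $a$;
- $\Delta$ from $o$ to $b$;
- $\Delta$ from $b$ to $t$, with midpoint set $M$.

Attach $\Delta^3$ leaves to $o$. The series and parallel rules give $r=2+4/\Delta$. Also $\sigma^2=1+1/\Delta$.

**The run.** We have $v_1=(e_s-\Delta^{-1/2}e_t)/\sigma$. Since $\epsilon\le1/(2\Delta)$, the first product is not pruned, and
$$
\alpha_1=0,\qquad\beta_2=1/\sqrt2,\qquad v_2=(e_a-\Delta^{-1}\mathbf 1_M)/\sigma.
$$
Since $\epsilon\ge\Delta^{-3/2}$, we have $[v_1]=e_s/\sigma$, and the only push of the second product goes from $a$ to $s$. Thus $\operatorname{AMV}(v_2)=\beta_2[v_1]$, so $\alpha_2=\beta_3=0$ and the loop ends. (Without the early exit, the algorithm would divide by zero here.) The eigenvalues of $H$ are $\pm1/\sqrt2$, and $\hat r=\sigma^2y_1=2+2/\Delta$.

**The spectrum.** The graph is bipartite, so $\lambda_n=-1$. Deleting row and column $o$ from $\mathcal A$ leaves two nonzero blocks. The block on $\{s,a\}$ has eigenvalues $\pm1/\sqrt2$. The other is bipartite with one side $\{b,t\}$. Its square, restricted to that side, has diagonal entries $1/2$ and off-diagonal entries $1/\sqrt8$. Cauchy interlacing gives
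$$
1/\sqrt2\le\lambda_2\le\bigl(1/2+1/\sqrt8\bigr)^{1/2}<1.
$$
Hence Assumption 1 holds and $\kappa=O(1)$.

**The parameter $C_1^\circ$.** Partition the nodes into eight classes: the five singletons $s,a,o,b,t$, the two remaining midpoint sets, and the added leaves. Vectors constant on each class form a $P$-invariant space containing $e_s$ and $e_t$. Let $\theta_0,\dots,\theta_7\in[-1,1]$ be the eigenvalues of $P$ on this space. Newton's interpolation formula [1] and the Cayley–Hamilton theorem give, for $u\in\{s,t\}$,
$$
T_l(P)e_u=\sum_{i=0}^{7}T_l[\theta_0,\dots,\theta_i]\prod_{i'<i}(P-\theta_{i'}I)\,e_u.
$$
The $i$-th divided difference has absolute value at most $\max_{[-1,1]}|T_l^{(i)}|$. For $l\le k$, this is at most $k^{2i}$ by the derivative identity in (6). Each factor $P-\theta_{i'}I$ has $\ell_1$ operator norm at most $2$. Therefore $C_1^\circ=O(k^{14})$, uniformly in $\Delta$. ∎
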